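\documentclass{elsart}
\usepackage{amsmath, amsfonts, amssymb}

\begin{document}

\begin{frontmatter}

\title{A superfast algorithm with componentwise accuracy for totally positive Bernstein--Vandermonde systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $A$ be a Bernstein--Vandermonde matrix of order $N$ with increasing nodes in $(0,1)$, and let $0<\varepsilon\le1$. It is shown that $A^{-1}$ can be approximated, with relative error at most $\varepsilon$ in every entry, by a diagonally scaled product of $\lceil\log_2N\rceil$ sparse nonnegative matrices. The factors are computed and applied in $O(N\log N\log(N/\varepsilon))$ operations. In floating point arithmetic with unit roundoff $u$, without overflow or underflow and with $Nu$ below an absolute constant, the error in the solution of $Aa=b$ is at most $(\varepsilon+O(Nu))|A^{-1}||b|$ componentwise. Thus the accuracy of Bj\"orck--Pereyra-type methods is obtained at nearly linear instead of quadratic cost.
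\end{abstract}

\end{frontmatter}

\section{Introduction}

Polynomial curves in Computer Aided Geometric Design are usually represented in the {\it Bernstein basis}. Finding the Bernstein coefficients of the polynomial of degree at most $n$ that takes given values at $N=n+1$ nodes amounts to solving a linear system $Aa=b$ with a {\it Bernstein--Vandermonde matrix}. When $0<x_1<\dots<x_N<1$ this matrix is strictly totally positive. It is also typically very ill conditioned ($\kappa_\infty(A)\approx10^{17}$ for $41$ equally spaced nodes [16]), so normwise backward stability says little about the computed solution.

Marco and Mart\'{\i}nez [16, Theorem 3.3] wrote $A^{-1}$ explicitly as a product of $2n$ bidiagonal matrices and a diagonal one. The $N^2$ parameters of their factorization can be computed without subtractive cancellation. This solves the system in $O(N^2)$ operations, with high relative accuracy if the signs of $b$ alternate. The model for such methods is the Bj\"orck--Pereyra algorithm [3] for a Vandermonde matrix $V$, for which Higham [11] proved an error bound of the form $O(Nu)|V^{-1}||b|$ in the totally positive case. Here $u$ is the unit roundoff, and absolute values and inequalities are taken entrywise.

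The purpose of this paper is to show that this accuracy does not require quadratic work. For any increasing nodes in $(0,1)$ and any $0<\varepsilon\le1$, we construct sparse nonnegative matrices $S_0,\dots,S_{L-1}$, where $L=\lceil\log_2N\rceil$, such that
$$
B=JD^{-1}S_0S_1\cdots S_{L-1}W^{-1}J\qquad\text{satisfies}\qquad|B-A^{-1}|\le\varepsilon|A^{-1}| .
$$
The matrices $D$ and $W$ are positive diagonal, and $J=\text{diag}\{1,-1,1,\dots\}$. Computing and applying the factors takes $O(N\log N\log(N/\varepsilon))$ operations. In the standard floating point model (no overflow or underflow), and for $Nu$ below an absolute constant, the computed solution satisfies
$$
|\widehat a-a|\le(\varepsilon+O(Nu))\,|A^{-1}|\,|b|. \eqno(1.1)
$$
No constant depends on the nodes. With $\varepsilon=Nu$ we obtain a bound of Higham's type in $O(N\log N\log(1/u))$ operations. The same holds for the dual system and for Vandermonde matrices with increasing positive nodes. Unlike the factorization of [16], ours is approximate. It becomes exact for $\varepsilon=0$, and the cost is then $O(N^2)$ again.

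The later Bernstein--Vandermonde solvers known to us are also quadratic. They include the extension and error analysis of the bidiagonal method in [17], the Newton--Bernstein algorithm of Ainsworth and S\'anchez [1], and the structured inversion of Allen and Kirby [2]. Interpolation takes $O(N\log^2N)$ operations in exact arithmetic [4], and there are nearly linear numerical methods based on multipole approximations [9, 18], but these do not come with a bound like (1.1). To our knowledge, no subquadratic algorithm with such a bound has been given before, even for Vandermonde matrices.

The closest work on fast computations with small relative errors concerns single polynomial operations. Van der Hoeven [13], and recently Bui [6], multiply polynomials with an error that is small relative to the Newton polygon. Imbach and Moroz [14] use that polygon for evaluation and root finding. Peres, Lee and Keich [19] combine exponential scaling with the FFT to compute tails of sums of Bernoulli variables.

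We start from the classical divide and conquer form of Lagrange's formula [4], but use no FFT. The terms of every long sum that has to be computed are the coefficients of a polynomial with only real zeros, and such a sum can be recovered from $O(\log(N/\varepsilon))$ equally spaced terms. This is a discrete form of the well-known exponential accuracy of the trapezoidal rule [21]. Moreover, one choice of terms serves all the relevant columns of the inverse at once, so the factors do not depend on $b$. In computing them only the differences $1-x_i$ and $x_j-x_i$ are formed, as the ``no inaccurate cancellation'' condition of [8] requires.

Section 2 contains the facts on P\'olya frequency sequences that we need, and the sampling procedure. The factorization is derived in Section 3. Section 4 gives the algorithm, with its cost and its error analysis, and Section 5 collects some consequences and remarks.

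\section{Basic results on P\'olya frequency sequences and sampling}

For nonnegative numbers or matrices we write $\widehat y\sim_\eta y$, and say that $\widehat y$ has {\it error} $\eta$, if $e^{-\eta}y\le\widehat y\le e^\eta y$. Errors add under products, quotients, products of nonnegative matrices and successive approximations. The error of a sum is at most the largest error of its terms.

We use binary floating point arithmetic with $\text{fl}(y\circ z)=(y\circ z)(1+\theta)$, $|\theta|\le u\le1/2$, and without overflow or underflow [12]. One rounding therefore has error $v=-\log(1-u)\le2u$, and $u=0$ is exact arithmetic. The nodes, the data and the integers up to $N$ are assumed to be floating point numbers. Operation counts include comparisons and index arithmetic. All constants implied by $O(\cdot)$ are absolute.

A nonnegative sequence $f=(f_i)_{i\in{\bf Z}}$ with finite nonempty support is a {\it P\'olya frequency} (PF) {\it sequence} if $\sum f_iz^i$ has only real zeros. Shifting, reversing, and multiplying $f_i$ by $y^i$ with $y>0$ preserve this property. Let $X_f$ be a random variable with $\Pr(X_f=i)$ proportional to $f_i$, and let $\mu_f$ and $\sigma_f$ be its mean and standard deviation.

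We recall two standard facts [20]. First, factoring $\sum f_iz^i$ shows that $X_f$ is distributed as an integer plus a sum of independent Bernoulli variables. Second, the support of $f$ is an interval on which $\log f_i$ is concave, so that
$$
f_{i-1}f_l\le f_if_{l-1}\qquad(i<l). \eqno(2.1)
$$
We also need a theorem of Mal\'o [15] (see also [10]). Zeros at the origin are included in it by continuity.

\medskip
{\bf Theorem 2.1.} If $f$ and $g$ are PF sequences, then $(f_ig_i)$ is either zero or a PF sequence.

\medskip
The next two estimates are standard for sums of Bernoulli variables.

\medskip
{\bf Lemma 2.2.} Let $f$ be a PF sequence with sum $F$. For integers $c$ and $h\ge1$, and for $t>0$,
$$
\Big|h\sum_{i\equiv c\ (\text{mod }h)}f_i-F\Big|\le2F\sum_{l\ge1}e^{-8\sigma_f^2l^2/h^2}, \eqno(2.2)
$$
$$
\sum_{|i-\mu_f|\ge t}f_i\le2F\exp\Big(-\frac{t^2}{2\sigma_f^2+2t/3}\Big). \eqno(2.3)
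$$

{\bf Proof.} The characteristic function of a Bernoulli variable with parameter $\alpha$ has squared modulus $1-2\alpha(1-\alpha)(1-\cos\theta)$. Hence, for $|\theta|\le\pi$,
$$
|{\bf E}\,e^{{\rm i}\theta X_f}|\le e^{-\sigma_f^2(1-\cos\theta)}\le e^{-2\sigma_f^2\theta^2/\pi^2}.
$$
Now $h\Pr(X_f\equiv c\ (\text{mod }h))=\sum_{-h/2<l\le h/2}{\bf E}\,e^{2\pi{\rm i}l(X_f-c)/h}$, and the term $l=0$ equals $1$. This gives (2.2). Formula (2.3) is Bernstein's inequality. $\Box$

\medskip
To use these estimates we must locate the centre and the width of $f$ from a few inexact values. Let $p=s^2$ with $s\ge2$ an integer, or $p=\infty$. The following procedure, called {\tt SAMPLE}, is given the support $[i_0,i_1]$ of $f$ and can request approximations $\widehat f_i$. These are zero outside the support. The value obtained for the current point $c$ is retained.

\begin{enumerate}
\item If $i_1-i_0<p$, return $h=1$ and $\Lambda=[i_0,i_1]$.

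\item Put $c=i_0$, and let $d_0$ be the least power of two with $d_0\ge i_1-i_0$. For $d=d_0,d_0/2,\dots,1$, move $c$ to a point among $c,\ c\pm d,\ c\pm2d$ where $\widehat f$ is largest.

\item Let $d$ be the first of $1,2,4,\dots$ such that $\max\{\widehat f_{c-d},\widehat f_{c+d}\}\le\widehat f_c/4$.

\item Return $h=\max\{1,\lfloor d/(64s)\rfloor\}$ and
$$
\Lambda=\{i\in[i_0,i_1]:\ i\equiv c\ (\text{mod }h),\ |i-c|\le8ds+p\}.
$$
\end{enumerate}

{\bf Lemma 2.3.} Let $f$ be a PF sequence with $i_1-i_0\le m$, where $1\le m\le N$, and suppose that all the values $\widehat f_i$ have error at most $1/20$. Then {\tt SAMPLE} requests $O(\log(m+1))$ values, and it returns $h\le N$ and a set with $|\Lambda|=O(\min\{m,p\})$. Moreover,
$$
\Big|h\sum_{i\in\Lambda}\widetilde f_i-\sum_i\widetilde f_i\Big|\le3Ne^{-p}\sum_i\widetilde f_i \eqno(2.4)
$$
for every PF sequence $\widetilde f$ supported in $[i_0,i_1]$ with $|\mu_{\widetilde f}-\mu_f|\le1$ and $|\sigma_{\widetilde f}-\sigma_f|\le1$.

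{\bf Proof.} We may assume that the procedure does not stop at step 1. Step 3 ends with $d\le2(i_1-i_0)$. This gives $h\le N$ and, since $d_0\le 2m$, the number of requests. As $h\ge d/(128s)$ and $h\ge1$,
$$
|\Lambda|\le1+2(8ds+p)/h=O(p),
$$
and of course $|\Lambda|\le m+1$.

Put $\eta=1/20$, $F=\sum f_i$ and $M=\max f_i=f_{i^*}$. We first show that step 2 ends with
$$
\widehat f_c\ge e^{-5\eta}M. \eqno(2.5)
$$
Since $\widehat f_c$ never decreases, it suffices to reach (2.5) in some pass. The first pass starts with $|c-i^*|\le2d$. Consider any pass that starts in this way. If $d=1$, then $i^*$ is a candidate and (2.5) follows. If $d>1$ and the new $c$ satisfies $|c-i^*|\le d$, the next pass starts in the same way. Otherwise assume, by symmetry, that the new $c$ is less than $i^*-d$. The largest candidate $y\le i^*$ satisfies $i^*-y<d\le y-c$ and $f_y\le e^{2\eta}f_c$. By log-concavity,
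$$
M/f_y\le(f_y/f_c)^{(i^*-y)/(y-c)}\le e^{2\eta}.
$$
Thus $f_c\ge e^{-4\eta}M$, which implies (2.5).

Now let $d$ be the number found in step 3. Then $f_{c\pm d}\le e^{2\eta}f_c/4\le f_c/2$. By log-concavity, $f_{i+d}\le f_i/2$ for $i\ge c$ and $f_{i-d}\le f_i/2$ for $i\le c$. Therefore $\Pr(|X_f-c|>ld)\le2^{-l}$ for $l\ge0$, and
$$
|\mu_f-c|\le d\sum_{l\ge0}2^{-l}=2d,\qquad\sigma_f^2\le d^2\sum_{l\ge0}(2l+1)2^{-l}=6d^2. \eqno(2.6)
$$
If $d>1$, the test failed for $d/2$. By (2.5), both $f_c$ and one of $f_{c\pm d/2}$ are then at least $e^{-6\eta}M/4>M/6$, and so are all the terms between them. Hence $F\ge dM/12$, which also holds for $d=1$. Chebyshev's inequality puts mass at least $3F/4$ on at most $4\sigma_f+1$ integers. It follows that $(4\sigma_f+1)M\ge dM/16$, that is,
$$
\sigma_f\ge d/64-1/4. \eqno(2.7)
$$

We can now prove (2.4). If $h=1$, summing over the whole residue class of $c$ causes no error. If $h\ge2$, then $d\ge128s\ge256$, and (2.7) gives $\sigma_{\widetilde f}\ge d/64-5/4\ge d/128\ge hs/2$. By (2.2) the relative error is at most $2\sum_{l\ge1}e^{-2pl^2}\le e^{-p}$.

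It remains to bound the terms of that class which are omitted from $\Lambda$. By (2.6), $|\mu_{\widetilde f}-c|\le3d$ and $\sigma_{\widetilde f}\le4d$. Every omitted index in the support thus satisfies $|i-\mu_{\widetilde f}|\ge t:=6ds+p$, and
$$
t^2\ge p(36d^2+t)\ge p(2\sigma_{\widetilde f}^2+2t/3).
$$
By (2.3) these terms cause a further relative error of at most $2he^{-p}$. Finally, $1+2h\le3N$. $\Box$

\medskip
The next lemma is what allows one set $\Lambda$ to serve many columns of the inverse. Its proof uses the usual passage from likelihood ratios to stochastic order.

\medskip
{\bf Lemma 2.4.} Let $g$ and $\rho$ be PF sequences, let $\alpha,\beta>0$, and put
$$
\widetilde f_i=g_i\rho_i,\qquad f_i=(\alpha g_i+\beta g_{i-1})\rho_i .
$$
If $\widetilde f\ne0$, then $f$ and $\widetilde f$ are PF sequences, the support of $f$ contains that of $\widetilde f$, $|\mu_{\widetilde f}-\mu_f|\le1$ and $|\sigma_{\widetilde f}-\sigma_f|\le1$.

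{\bf Proof.} The sequence $q_i=\alpha g_i+\beta g_{i-1}$ has generating function $(\alpha+\beta z)\sum g_iz^i$, so it is PF. Theorem 2.1 applies to $f$ and $\widetilde f$, and the inclusion of supports is clear.

For $i<l$, inequality (2.1) for $g$ gives $g_lq_i\le g_iq_l$ and $q_lg_{i-1}\le q_ig_{l-1}$. We multiply the first by $\rho_i\rho_l$, and the second by the inequality $\rho_l\rho_{i-1}\le\rho_i\rho_{l-1}$, to get
$$
\widetilde f_lf_i\le\widetilde f_if_l,\qquad f_l\widetilde f_{i-1}\le f_i\widetilde f_{l-1}.
$$
Summing over all $i\le t<l$ and normalizing, we obtain for every integer $t$
$$
\Pr(X_{\widetilde f}>t)\le\Pr(X_f>t)\le\Pr(X_{\widetilde f}+1>t).
$$
If both variables are realized as quantiles of one uniform variable, then $0\le X_f-X_{\widetilde f}\le1$. This bounds the difference of the means. By the triangle inequality in $L^2$, it also bounds the difference of the standard deviations. $\Box$

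\section{Sparse factorization}

Let $N=n+1\ge2$ and $0<x_1<\dots<x_N<1$. The Bernstein--Vandermonde matrix of these nodes is
$$
A=\Big(\binom nk x_i^k(1-x_i)^{n-k}\Big)_{1\le i\le N,\ 0\le k\le n}.
$$
We put
$$
\lambda_i(z)=x_i+(1-x_i)z,\qquad w_j=\prod_{i\ne j}|x_j-x_i|,
$$
and $W=\text{diag}\{w_1,\dots,w_N\}$, $D=\text{diag}\{\binom n0,\dots,\binom nn\}$. Let $E$ be the matrix whose entry $E_{k,j}$ ($0\le k\le n$, $1\le j\le N$) is the coefficient of $z^k$ in $\prod_{i\ne j}\lambda_i(z)$. Lagrange's formula takes the following form.

\medskip
{\bf Proposition 3.1.} $A^{-1}=JD^{-1}EW^{-1}J$. In particular, $|A^{-1}|=JA^{-1}J$.

{\bf Proof.} Column $j$ of $A^{-1}$ contains the Bernstein coefficients of $\prod_{i\ne j}(x-x_i)/(x_j-x_i)$. The denominator is $(-1)^{N-j}w_j$. Since $x-x_i=(1-x_i)x-x_i(1-x)$, the numerator is $\sum_k(-1)^{n-k}E_{k,j}x^k(1-x)^{n-k}$. The $k$th coefficient is therefore $(-1)^{k+j-1}E_{k,j}/\big(\binom nkw_j\big)$. $\Box$

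\medskip
We arrange the indices in a binary tree. Level $0$ consists of the interval $\{1,\dots,N\}$. To pass to the next level, each interval $I$ of size $m\ge2$ is split into a left part $I'$ of size $m'=\lceil m/2\rceil$ and a right part $I''$ of size $m''=\lfloor m/2\rfloor$, while singletons are kept. The intervals of level $t$ have size at most $2^{L-t}$, where $L=\lceil\log_2N\rceil$.

Let $Q_I=\prod_{i\in I}\lambda_i$. Its coefficients $q^I_0,\dots,q^I_m$ are positive and form a PF sequence. We write $q'$ and $q''$ for $q^{I'}$ and $q^{I''}$. Let $E_I$ be the $m\times m$ matrix whose columns contain the coefficients of $Q_I/\lambda_j$, $j\in I$. It equals $E$ at level $0$ and $(1)$ for a singleton. For $j\in I'$ we have $Q_I/\lambda_j=(Q_{I'}/\lambda_j)Q_{I''}$, and symmetrically for $j\in I''$. Hence
$$
E_I=T_I\begin{pmatrix}E_{I'}&0\\0&E_{I''}\end{pmatrix},\qquad
T_I=\Big(\,(q''_{k-i})_{0\le i<m'}\ \Big|\ (q'_{k-i})_{0\le i<m''}\Big)_{0\le k<m}. \eqno(3.1)
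$$
We will replace the Sylvester matrix $T_I$ by a sparse one.

Given $0<\varepsilon\le1$, let $p$ be the least perfect square with $p\ge\log(500N^2/\varepsilon)$, and put
$$
\delta=6Ne^{-p}\le\frac{\varepsilon}{80N},\qquad r=\min\{N,\lceil\log(N/\varepsilon)\rceil\},\qquad\Gamma=Nr\log\frac{2N}r. \eqno(3.2)
$$
For $\varepsilon=0$ we take $p=\infty$, $\delta=0$ and $r=N$. Thus $\Gamma=O(N^2)$ always, and $\Gamma=O(N\log N\log(N/\varepsilon))$ if $\varepsilon>0$. By (2.4), $h\sum_{i\in\Lambda}\widetilde f_i\sim_\delta\sum_i\widetilde f_i$.

For $m\le N$ we have $\log(m+1)=O(\min\{m,p\})$ and $\min\{m,p\}=O(\min\{m,r\})$. Since the intervals of each level are disjoint,
$$
\sum_{|I|\ge2}|I|\min\{|I|,p\}=O\Big(N\sum_{l=1}^L\min\{2^l,r\}\Big)=O(\Gamma). \eqno(3.3)
$$

Suppose that approximations $\widehat q\,'$ and $\widehat q\,''$ are available. Row $k$ of an $m\times m$ matrix $S_I$ is defined as follows. We apply {\tt SAMPLE} to the sequence $(q'_iq''_{k-i})_i$, whose support is $\max\{0,k-m''\}\le i\le\min\{m',k\}$, using the values $\text{fl}(\widehat q\,'_i\,\widehat q\,''_{k-i})$. In the left block of (3.1) we put $\text{fl}(h\,\widehat q\,''_{k-i})$ in position $i$ for each $i\in\Lambda$ with $i<m'$, and zero elsewhere. The right block is obtained in the same way, with $I'$ and $I''$ interchanged.

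The matrix $S_I$ need not be close to $T_I$, but it acts almost like $T_I$ on the columns that matter.

\medskip
{\bf Lemma 3.2.} If $\widehat q\,'$ and $\widehat q\,''$ have error $\eta$, where $2\eta+v\le1/20$, then
$$
S_I\begin{pmatrix}E_{I'}&0\\0&E_{I''}\end{pmatrix}\sim_{\eta+\delta+v}E_I .
$$
Each row of $S_I$ has $O(\min\{m,p\})$ nonzero entries and is formed in $O(\min\{m,p\})$ operations.

{\bf Proof.} By symmetry it suffices to consider a column $j\in I'$. Let $g$ be the sequence of coefficients of $Q_{I'}/\lambda_j$, which has support $[0,m'-1]$. Then $q'_i=x_jg_i+(1-x_j)g_{i-1}$. For $0\le k<m$ put $\rho_i=q''_{k-i}$. The product $g_i\rho_i$ is positive at $i=\min\{k,m'-1\}$, so Lemma 2.4 applies. Hence Lemma 2.3 holds with $f_i=q'_i\rho_i$ and $\widetilde f_i=g_i\rho_i$. Entry $(k,j)$ of the product is
$$
\sum_{i\in\Lambda}\text{fl}(h\,\widehat q\,''_{k-i})\,g_i\ \sim_{\eta+v}\ h\sum_{i\in\Lambda}g_i\rho_i\ \sim_\delta\ \sum_ig_iq''_{k-i}=(E_I)_{k,j}.
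$$
The counts also follow from Lemma 2.3. $\Box$

\medskip
For $0\le t<L$, let $S_t$ be the block diagonal matrix formed by the $S_I$ of level $t$, with $S_I=(1)$ for a singleton.

\medskip
{\bf Theorem 3.3.} Let $A$ be a Bernstein--Vandermonde matrix with nodes $0<x_1<\dots<x_N<1$, let $0\le\varepsilon\le1$, and let $r$ and $\Gamma$ be as in (3.2). There are nonnegative matrices $S_0,\dots,S_{L-1}$ of order $N$, with $O(r)$ nonzero entries in each row and $O(\Gamma)$ nonzero entries altogether, such that
$$
B=JD^{-1}S_0S_1\cdots S_{L-1}W^{-1}J \eqno(3.4)
$$
satisfies $|B-A^{-1}|\le\varepsilon|A^{-1}|$.

{\bf Proof.} We carry out the construction with exact coefficients and exact arithmetic. Let $E^{(t)}$ be the block diagonal matrix formed by the $E_I$ of level $t$, so that $E^{(0)}=E$ and $E^{(L)}$ is the identity. Lemma 3.2 gives $S_tE^{(t+1)}\sim_\delta E^{(t)}$. All these matrices are nonnegative, and therefore $S_0\cdots S_{L-1}\sim_{L\delta}E$. Since $e^{L\delta}-1\le\varepsilon$, the error bound follows from Proposition 3.1. The numbers of nonzero entries follow from Lemma 3.2 and (3.3). $\Box$

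\section{The algorithm}

We now show that the factors in (3.4) can be computed accurately in $O(\Gamma)$ operations. Throughout this section $Nu$ is smaller than a suitable absolute constant.

For a PF sequence $f$, let ${\tt SUM}_i(f_i)$ denote the result of calling {\tt SAMPLE} and then evaluating $h\sum_{i\in\Lambda}\widehat f_i$ by pairwise summation. Suppose that the support has at most $m+1$ points and that the terms have error $\eta\le1/20$. By Lemma 2.3 the result approximates $\sum f_i$ with error
$$
\eta+\delta+\chi(m)v,\qquad\chi(m)=\lceil\log_2(m+1)\rceil+1. \eqno(4.1)
$$
It uses $O(\min\{m,p\})$ terms and operations.

We will add such errors over the $m-1$ split intervals contained in an interval $I$ of size $m$. With $l=\lceil\log_2m\rceil$, the values of $\chi$ at the sizes of these intervals add up to at most
$$
\sum_{t=0}^{l-1}2^t(l-t+2)=O(m). \eqno(4.2)
$$
In the inductions below, the bounds already proved show that each value passed to {\tt SAMPLE} has error at most $2N\delta+O(Nu)\le1/40+O(Nu)$. Thus the hypothesis $\eta\le1/20$ holds at every call.

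Let us begin with the matrices $S_I$. For a singleton $I=\{i\}$ the coefficients of $Q_I$ are $x_i$ and $1-x_i$. The remaining ones are computed as follows:

\medskip
{\tt for} each split interval $I$, from level $L-1$ to level $0$

\quad {\tt for} $k=0:m$

\quad\quad $\widehat q^{\,I}_k={\tt SUM}_i(q'_i\,q''_{k-i})$, using the values $\text{fl}(\widehat q\,'_i\,\widehat q\,''_{k-i})$

\quad {\tt end}

\quad form $S_I$ from $\widehat q\,'$ and $\widehat q\,''$ as in Section 3

{\tt end}

\medskip
{\bf Proposition 4.1.} This takes $O(\Gamma)$ operations. The exact product of the computed matrices $S_0,\dots,S_{L-1}$ approximates $E$ with error $3N\delta+O(Nu)$.

{\bf Proof.} The summed sequences are PF by Theorem 2.1, and the cost follows from (3.3). By (4.1), $\widehat q^{\,I}$ has error $\eta_I$, where $\eta_I=v$ for a singleton and
$$
\eta_I=\eta_{I'}+\eta_{I''}+\delta+(\chi(m)+1)v .
$$
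By (4.2), $\eta_I\le m(\delta+O(u))$. Lemma 3.2 now shows that $S_tE^{(t+1)}$ approximates $E^{(t)}$ with error $2^{L-t-1}(\delta+O(u))+\delta+v$. We add these errors over $t$ and use $2^L\le2N$ and $L\le N$. $\Box$

\medskip
Next we compute the diagonal of $W$, for which the definition would cost $O(N^2)$ operations. Multipole methods [9] offer one route to such products. We use sampling again, in order to avoid cancellation. Let $\xi_I$ be the largest node with index in $I$, and put
$$
P_I(y)=\prod_{i\in I}(y+\xi_I-x_i)=\sum_{k=1}^m\pi^I_ky^k .
$$
The coefficients $\pi^I_1,\dots,\pi^I_m$ are positive and form a PF sequence, and $P_I(y)=y$ for a singleton. With $\tau=\xi_{I''}-\xi_{I'}>0$ we have $P_I(y)=P_{I'}(y+\tau)P_{I''}(y)$. This leads to the following scheme, in which each term is formed from previously computed values:

\medskip
{\tt for} each split interval $I$, from level $L-1$ to level $0$

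\quad {\tt for} $k=0:m'$

\quad\quad $\widehat\psi_k={\tt SUM}_i\big(\pi^{I'}_i\binom ik\tau^{i-k}\big)$, \quad $\max\{1,k\}\le i\le m'$

\quad {\tt end}

\quad {\tt for} $k=1:m$

\quad\quad $\widehat\pi^I_k={\tt SUM}_i\big(\psi_i\,\pi^{I''}_{k-i}\big)$, \quad $\max\{0,k-m''\}\le i\le\min\{m',k-1\}$

\quad {\tt end}

{\tt end}

\medskip
Here $\psi_k$ is the coefficient of $y^k$ in $P_{I'}(y+\tau)$. The powers $\tau^l$, $l\le m'$, are tabulated by successive multiplications. The binomial coefficient is evaluated as $(\varphi_i/\varphi_k)/\varphi_{i-k}$ from the single table $\varphi_0=1$, $\varphi_i=\text{fl}(i\varphi_{i-1})$.

\medskip
{\bf Proposition 4.2.} This scheme takes $O(\Gamma)$ operations. After it has been run:

(a) For any interval $I$ of the tree, of size $m$, and any index $j$ to its right, $\prod_{i\in I}(x_j-x_i)$ can be computed in $O(\min\{m,p\})$ operations with error $2m\delta+O(mu)$.

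(b) All the $w_j$ can be computed in $O(\Gamma)$ operations with error $2N\delta+O(Nu)$.

{\bf Proof.} The terms of the first sum have generating function $z^kP_{I'}^{(k)}(\tau z)/k!$, so they form a PF sequence by Rolle's theorem. The terms of the second sum form one by Theorem 2.1. Each term costs $O(1)$ operations, and (3.3) gives the total cost.

We claim that $\widehat\pi^I_k$ has error $4(m-k)v+\zeta_I$, where $\zeta_I=0$ for a singleton and
$$
\zeta_I=\zeta_{I'}+\zeta_{I''}+2\delta+(2\chi(m)+5)v .
$$
The first $k$ roundings in $\varphi_i$ are those of $\varphi_k$, and they cancel in the quotient. Thus $\varphi_i/\varphi_k$ and $\varphi_{i-k}$ each have error $(i-k)v$, while the tabulated $\tau^{i-k}$ has error $2(i-k)v$. Four more operations produce a term of the first sum. By induction its error is
$$
4(m'-i)v+\zeta_{I'}+4(i-k)v+4v=4(m'-k)v+\zeta_{I'}+4v .
$$
By (4.1), $\widehat\psi_k$ has this error plus $\delta+\chi(m)v$. A term of the second sum therefore has error
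$$
4(m'-i)v+4(m''-k+i)v+\zeta_{I'}+\zeta_{I''}+\delta+(\chi(m)+5)v .
$$
One more use of (4.1) proves the claim. By (4.2), every $\widehat\pi^I_k$ has error $2(m-1)\delta+O(mu)$.

(a) Put $y=x_j-\xi_I>0$. The product equals $\sum_i\pi^I_iy^i$, and we apply {\tt SUM} to this PF sequence. It remains to supply the powers of $y$. We first form $y^{2^t}$ for $2^t\le4m$ by repeated squaring, with error $2^{t+1}v$. Initially $c=1$, and every index requested in steps 2 and 3 of {\tt SAMPLE} differs from the current $c$ by a power of two. Its power of $y$ thus costs one multiplication or division. The powers indexed by $\Lambda$ are obtained from $y^c$ by repeated multiplication or division by $y^h$, which is formed in $O(\log(m+1))$ operations with error $O(hv)$. If {\tt SAMPLE} stops at step 1, we simply form $y,y^2,\dots,y^m$.

The moves of $c$ have total length at most $4d_0\le8m$, and $\Lambda\subset[1,m]$. Hence every power used has error $O(mv)$, and (a) follows from (4.1).

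(b) For each split interval $I$ and each $j\in I''$, we compute $\prod_{i\in I'}(x_j-x_i)$ by (a). For $j\in I'$ we compute $\prod_{i\in I''}(x_i-x_j)$ by the mirror image of the whole construction, which uses the polynomials $\prod_{i\in I}(y+x_i-\min_{l\in I}x_l)$. By (3.3) all this costs $O(\Gamma)$ operations. Two distinct indices are separated by exactly one split. Therefore $w_j$ is a product of at most $L$ of these numbers, taken over intervals whose sizes add up to $n$. Adding their errors gives the result. $\Box$

\medskip
Finally, the recurrence $\binom nk=\binom n{k-1}\frac{n-k+1}k$ gives $D$ in $O(N)$ operations with error $2Nv$. To solve $Aa=b$, we apply the computed factors of (3.4) to $b$ from right to left. To solve $A^Ta=b$, we apply their transposes in the opposite order.

\medskip
{\bf Theorem 4.3.} There is an absolute constant $C$ with the following property. Let $A$ be a Bernstein--Vandermonde matrix with nodes $0<x_1<\dots<x_N<1$, let $0\le\varepsilon\le1$, and assume the arithmetic of Section 2 with $CNu\le1$. For every $b\in{\bf R}^N$, the algorithm computes from the nodes and $b$ a vector $\widehat a$ such that
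$$
|\widehat a-A^{-1}b|\le(\varepsilon+CNu)\,|A^{-1}|\,|b|. \eqno(4.3)
$$
It uses $O(\Gamma)$ operations, which is $O(N\log N\log(N/\varepsilon))$ if $\varepsilon>0$. The same statement holds with $A^T$ in place of $A$. Apart from index arithmetic, the only subtractions made in computing the factors are $1-x_i$ and $x_j-x_i$.

{\bf Proof.} The cost follows from Propositions 4.1 and 4.2 and from the number of nonzero entries of the factors. The statement on subtractions is seen by inspection.

Each row and each column of $S_t$ has at most $2^{L-t}$ nonzero entries. In the product of $S_t$ or $S_t^T$ with a vector, each term therefore undergoes at most $2^{L-t}$ roundings. The computed product is thus the exact product with a nonnegative matrix that approximates $S_t$ or $S_t^T$ with error $2^{L-t}v$. These errors add up to at most $4Nv$. The two diagonal scalings add $2v$, and the sign changes are exact.

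Together with Propositions 3.1, 4.1 and 4.2, this shows that $\widehat a=\widetilde Bb$ (or $\widetilde B^Tb$ for the dual system), where
$$
J\widetilde BJ\sim_\eta|A^{-1}|,\qquad\eta=5N\delta+O(Nu)\le\varepsilon/16+O(Nu).
$$
If $C$ is large enough, then $\eta\le1$ and $e^\eta-1\le2\eta\le\varepsilon+CNu$. Hence $|\widetilde B-A^{-1}|\le(\varepsilon+CNu)|A^{-1}|$, which implies (4.3). $\Box$

\section{Consequences and final remarks}

In this section we keep the hypotheses of Theorem 4.3 and put $\omega=\varepsilon+CNu$.

In the experiments of [16], the accuracy of the bidiagonal method followed the {\it Chan--Foulser number} [7]
$$
\gamma(A,b)=\min_k\frac{\sigma_{N-k+1}(A)}{\sigma_N(A)}\,\frac{\Vert b\Vert_2}{\Vert\Pi_kb\Vert_2}.
$$
Here $\sigma_1(A)\ge\dots\ge\sigma_N(A)$ are the singular values, and $\Pi_k$ is the orthogonal projection onto the span of the last $k$ left singular vectors. The same phenomenon was studied for Cauchy matrices in [5]. For the present algorithm it follows from (4.3) by the usual argument.

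\medskip
{\bf Corollary 5.1.} For every $b\ne0$, the solution $a=A^{-1}b$ satisfies
$$
\Vert\widehat a-a\Vert_2\le\omega\,\gamma(A,b)\,\Vert a\Vert_2 .
$$
If $Jb\ge0$ or $Jb\le0$, then $|\widehat a-a|\le\omega|a|$. In particular, $\kappa_\infty(A)$ can be computed with relative error at most $\omega$ in $O(\Gamma)$ operations.

{\bf Proof.} Since $|A^{-1}|=JA^{-1}J$, its 2-norm is $1/\sigma_N(A)$. Also $\Vert a\Vert_2\ge\Vert\Pi_kb\Vert_2/\sigma_{N-k+1}(A)$ for every $k$. With (4.3) this gives the first bound. If $Jb$ has constant sign, then $|A^{-1}||b|=|a|$. Finally, $\Vert A\Vert_\infty=1$, and $\Vert A^{-1}\Vert_\infty=\Vert A^{-1}b\Vert_\infty$ for $b=(1,-1,1,\dots)^T$. $\Box$

\medskip
The bidiagonal factorization itself cannot be written out in subquadratic time, but any of its parameters can be recovered quickly. By [16, Theorem 3.3] these parameters are the multipliers
$$
m_{i,j}=\frac{(1-x_i)^{n-j+1}(1-x_{i-j})\prod_{k=1}^{j-1}(x_i-x_{i-k})}{(1-x_{i-1})^{n-j+2}\prod_{k=2}^j(x_{i-1}-x_{i-k})},\qquad
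\widetilde m_{i,j}=\frac{(n-i+2)x_j}{(i-1)(1-x_j)}
$$
for $j<i$, and the pivots
$$
p_{i,i}=\binom n{i-1}(1-x_i)^{n-i+1}\prod_{k<i}\frac{x_i-x_k}{1-x_k}.
$$

{\bf Corollary 5.2.} After $O(\Gamma)$ preliminary operations, any one of these $N^2$ parameters can be computed in $O(r\log N)$ operations with relative error at most $\varepsilon+O(Nu)$.

{\bf Proof.} We run the scheme of Proposition 4.2 and tabulate $\binom nk$ and $\prod_{k<i}(1-x_k)$. Powers are formed by repeated squaring. All these numbers have error $O(Nu)$. There remain at most two products of differences, each over a range of consecutive indices. Such a range is a disjoint union of $O(\log N)$ intervals of the tree. By Proposition 4.2(a), each product costs $O(r\log N)$ operations and has error $2N\delta+O(Nu)$. Since $4N\delta\le\varepsilon/20$, the result follows. $\Box$

\medskip
{\bf Corollary 5.3.} Theorems 3.3 and 4.3 also hold for the Vandermonde matrix $V=(x_i^k)$ with any nodes $0<x_1<\dots<x_N$, with $D$ equal to the identity.

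{\bf Proof.} With $\lambda_i(z)=x_i+z$, Lagrange's formula gives $V^{-1}=JEW^{-1}J$ as in Proposition 3.1. The remaining arguments use only that the nodes increase and that both coefficients of each $\lambda_i$ are positive and known with error $v$. $\Box$

\medskip
We close with three limitations. First, the gain in cost is asymptotic. The constants in {\tt SAMPLE} were chosen to keep the proofs short, no numerical experiments have been carried out, and we make no claim about the order at which the method overtakes that of [16]. Second, numbers such as $N!$ and $w_j$ leave the usual exponent ranges when $N$ is large, so an implementation must store exponents separately to conform to the model of Section 2. Third, when $b$ has no sign pattern, (4.3) does not imply a small relative error in every component. It says that the error is no larger than the change that relative perturbations of size $\omega$ in the entries of $b$ can produce.

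\end{document}
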